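# Population limit and sampling noise of the tree-edit distance between average linkage dendrograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Tumor heterogeneity can be compared across patients by summarizing each cloud of lesions with an average linkage dendrogram and taking a pruned edit distance between the trees. It has not been known which property of the underlying distributions this distance measures. In this work, we answer the question for large samples in every dimension $d\ge2$. Unless the pruning weight vanishes to high order at zero, the normalized distance converges to a deterministic limit. For equal sample sizes, the limit is zero exactly when the two densities have the same Rényi entropies of all orders. In particular, it does not detect the number of modes. We also determine the sampling noise: the edit distance between the dendrograms of two independent $n$-point samples from the same density has exact order $(n\log\log n/\log n)^{1-1/d}$. The proofs rest on a locality property of average linkage on random data.

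## 1 Introduction

The heterogeneity of a tumor affects its response to therapy, and imaging allows it to be quantified without a biopsy. Once each lesion is described by a vector of texture features, a patient becomes a point cloud in $\mathbb R^d$. Cavinato et al. [1] summarize this cloud by its average linkage dendrogram and compare patients through the edit distance $d_E$ of Pegoraro [2]. Since $d_E$ grows with the number of leaves, they average it over pruned versions of the two trees. The resulting *pruned edit distance* $d_P^\mu$ is meant to respond to heterogeneity and to discount cardinality.

The evidence that it does so is empirical. The continuity result of [1] concerns single linkage, and its constant grows with the number of points. It cannot be extended to average linkage, which is discontinuous [3]. A probabilistic analysis meets two further obstacles. Average linkage is greedy, so one point can influence merges far away. Moreover, the trees are unlabelled, so the distance optimizes over all ways of matching their branches.

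In this work, we prove that the distance nevertheless has a population limit, identify the pairs of distributions that the limit separates, and find the optimal rate of convergence. Section 2 states the results and Section 3 discusses them. Section 4 presents the steps of the argument, whose proofs are in the Appendix.

## 2 Results

### 2.1 Setting: sampled point clouds

Throughout, $d\ge2$. The edit distance and average linkage are recalled in Appendices A and B. On a dendrogram, the pruning operator $P_\varepsilon$ of [1] keeps the merges above height $\varepsilon$ and replaces each cluster present at that height by one leaf at height $0$. The pruned edit distance is
$$d_P^\mu(T,S)=\int d_E(P_\varepsilon T,P_\varepsilon S)\,d\mu(\varepsilon).$$

**Definition 1.** The weight $\mu$ has *order* $\alpha>0$ if it is a finite measure on $(0,\infty)$ with density $\kappa(\varepsilon)\varepsilon^{\alpha-1}$, where $\kappa$ is bounded and $\kappa(\varepsilon)=\kappa_0+O(\varepsilon)$ with $\kappa_0>0$. It has order $0$ if $\mu=\delta_0$, in which case $d_P^\mu=d_E$.

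A Beta$(\alpha,\alpha')$ weight with $\alpha'\ge1$, as used in [1], has order $\alpha$.

**Definition 2.** An *intensity* is a bounded, measurable, compactly supported $f:\mathbb R^d\to[0,\infty)$ with $\int f>0$ and $\|f(\cdot+z)-f\|_1=O(|z|^\gamma)$ for some $\gamma\in(0,1]$. We write $T_n^f$ for the average linkage dendrogram of $\lfloor n\int f\rfloor$ independent points with density $f/\int f$. Two intensities are *equimeasurable* if $\{f>\lambda\}$ and $\{g>\lambda\}$ have the same volume for every $\lambda>0$.

This class includes compactly supported Hölder densities and uniform densities on finite unions of convex bodies. Allowing $\int f\ne1$ lets us compare clouds of different cardinalities.

### 2.2 Limit characterization

For two independent samples, set
$$\widehat D_n=\frac{d_P^\mu(T_n^f,T_n^g)}{n^{1-(1+\alpha)/d}},\qquad r_n=\Big(\frac{\log\log n}{\log n}\Big)^{1-1/d}.$$
We write "w.h.p." for "with probability tending to one". Positive constants $c,C$ may depend on $d,f,g,\mu$.

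**Theorem 1.** *Let $\mu$ have order $\alpha\in[0,d-1)$. There is a pseudometric $D^\mu$ on intensities such that, for all $f$ and $g$:*

1. *W.h.p., $|\widehat D_n-D^\mu(f,g)|\le Cr_n$.*
2. *$D^\mu(f,g)=0$ if and only if $f$ and $g$ are equimeasurable, that is, if and only if $\int f^p=\int g^p$ for all $p>0$.*
3. *If $f$ and $g$ are equimeasurable, then w.h.p. $cr_n\le\widehat D_n\le Cr_n$.*

For a probability density, the integrals $\int f^p$ encode the Rényi entropies, or equivalently the continuous version of Hill's diversity profile [4]. Thus $D^\mu$ is a metric on diversity profiles. In a fixed finite cohort, joining the patients at normalized distance below $\sqrt{r_n}$ recovers w.h.p. exactly the equimeasurability classes.

Without pruning, the limit is often explicit. For a probability density $f$, let $\xi_f=f(x)^{-1/d}$ with $x$ drawn from $f$. This is the local spacing around a typical point. Let $W_1$ be the Wasserstein distance between laws on the line.

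**Corollary 1.** *There is $\beta_d\in(0,\infty)$ such that, whenever $\int f=\int g=1$,*
$$\beta_d\,|\mathbb E\xi_f-\mathbb E\xi_g|\le D^{\delta_0}(f,g)\le\beta_d\,W_1(\xi_f,\xi_g).$$
*The bounds coincide when $\xi_f$ and $\xi_g$ are stochastically ordered, for instance when $g$ is a dilation of $f$.*

The theorem also shows when pruning controls cardinality.

**Corollary 2.** *If $\alpha<d-1$, then w.h.p. $d_P^\mu(T_n^f,T_n^{2f})$ has order $n^{1-(1+\alpha)/d}$, although both samples come from the same distribution. For all $f$ and $g$, the distance $d_P^\mu(T_n^f,T_n^g)$ is $O(\log n)$ if $\alpha=d-1$ and is bounded if $\alpha>d-1$.*

#### 2.2.1 Comparison with State-of-the-Art results

The large-sample theory of linkage methods has centered on single linkage. Hartigan [5] studied its consistency, and Carlsson and Mémoli [3] proved convergence of its dendrogram in the Gromov–Hausdorff metric. Its merge heights are the edge lengths of the minimal spanning tree, whose sum is asymptotic to a multiple of $n^{1-1/d}\int f^{1-1/d}$ by Steele's theorem [6]. Laws of large numbers are also known for persistence diagrams [7, 8], and Divol and Polonik [8] find a dimension-dependent condition on weights similar to the one in Corollary 2. The results of [6–8] concern the heights and discard the tree structure.

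Our local analysis follows the stabilization approach of Penrose and Yukich [9]. That approach requires control of the range of dependence, which we have to establish for average linkage. Khaniha and Baccelli [10] study hierarchical clustering of Poisson processes with a different, nearest-neighbor rule.

Part 3 of Theorem 1 is a counterpart for unlabelled trees of optimal matching theorems for point clouds [11]. Recent work on largest common subtrees [12, 13] compares independent combinatorial random trees through connected subtrees, without contracting edges. To our knowledge, neither the limit nor the order of an edit distance between independent sample dendrograms was previously known.

## 3 Discussion

Theorem 1 supports the use of the edit distance as a measure of heterogeneity, since it eventually detects any difference between diversity profiles. It also shows what is lost. The uniform density on one ball is equimeasurable with the uniform density on ten distant balls of the same total volume. The distance between their dendrograms therefore has the same order as the distance between two replicates from the single ball.

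The noise decays slowly, and pruning of order below $d-1$ does not improve its relative size. By Propositions 2 and 4 below, the curve counting the clusters at each height separates the same pairs of intensities, with polynomially small error. This is essentially the curve of vertex heights that [1] uses to describe its groups.

The threshold $\alpha=d-1$ bears on the choice of $\mu$. The simulation in [1] has $d=2$ and $\alpha=2$, above the threshold. The case study has $d=12$ and $\alpha=2.5$, below it. Insensitivity to cardinality in the plane thus need not carry over to the radiomic space.

Our statements are asymptotic and keep $\mu$ fixed, so they do not assess the clinical findings of [1], which involve about six lesions per patient. For $\alpha\ge d-1$ we prove only the upper bounds of Corollary 2.

## 4 Methods

We first show that average linkage is local (M1). We then replace the edit distance by a linear program in the counts of small subtrees (M2). Finally, we show that larger subtrees cannot be matched (M3).

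Let $X$ and $Y$ be the two samples multiplied by $n^{1/d}$, so that their spacing has order one. Let $T$ and $S$ be their dendrograms. Write $\Pi_h(X)$ for the partition of $X$ at height $h$, and $N(h)$ for its number of clusters. Set $e_n(u)=d_E(P_uT,P_uS)/n$. Then $\widehat D_n=e_n(0)$ if $\alpha=0$, and otherwise
$$\widehat D_n=\int_0^\infty e_n(u)\,\kappa(un^{-1/d})\,u^{\alpha-1}\,du.\tag{1}$$

### 4.1 M1: Locality of average linkage

Put
$$L=(\log n)^{1/(4d)},\qquad b=\frac{\log n}{\sqrt{\log\log n}},\qquad t_0=0,\qquad t_j=L^j\quad(j\ge1),$$
and let $Q(z,R)=z+[-R,R]^d$. A finite set is *sparse* if it has no ties (Appendix B) and no ball of radius $L^2$ contains more than $b$ of its points. A probability is *negligible* if it is $O(n^{-p})$ for every $p$.

**Proposition 1.** *Fix $j\ge0$ and $\lambda_{\max}$. For large $n$ there are $1\le R_j=n^{o(1)}$ and a measurable family $G_j$ of finite subsets of $Q(0,R_j)$ with the following properties.*

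1. *A Poisson process of rate $\lambda\le\lambda_{\max}$ on $Q(0,R_j)$ lies outside $G_j$ with negligible probability, uniformly in $\lambda$.*
2. *Suppose two sparse sets have the same intersection with $Q(0,R_j)$, and this intersection is in $G_j$. Then each of their points in $Q(0,1)$ has the same cluster at height $t_j$ in both sets.*

Influence can travel only along merges of decreasing height. Excluding such descending chains by a factorial bound is a known device for nearest-neighbor models [14, 15]. Here there are too many possible clusters for a single application, so we apply it one range of heights at a time.

A *score* is a measurable, translation invariant function $F$ on finite sets, with $0\le F(A)\le|A|$.

**Proposition 2.** *To each height $t$ and score $F$ corresponds a measurable function $\psi$, with $0\le\psi(\lambda)\le\lambda$, such that the following holds. For every intensity $f$, every $\theta\in(0,\gamma/d)$, every $a>0$ and all large $n$,*
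$$\mathbb E\Big|\frac1n\sum_{A\in\Pi_t(X)}F(A)-\int\psi(f(x))\,dx\Big|\le n^{-\theta},$$
*uniformly in $F$ and in $t\le(\log n)^a$.*

### 4.2 M2: Reduction to a linear program

The upper part of a dendrogram carries little of its length. Collapsing it leaves small subtrees attached to a common root, and these can be permuted at no cost. Cutting down to $k$ leaves per subtree has relative cost $k^{1/d-1}$. At the required precision there are $k^{O(k)}$ types of subtree, so their frequencies can be estimated for $k$ up to a small multiple of $\log n/\log\log n$.

**Proposition 3.** *For each $u\ge0$, $e_n(u)$ converges in probability to a constant $D_u(f,g)$, which vanishes if $f$ and $g$ are equimeasurable. Part 1 of Theorem 1 holds with the pseudometric $D^\mu=D_0$ if $\alpha=0$, and $D^\mu=\kappa_0\int_0^\infty D_u\,u^{\alpha-1}du$ if $0<\alpha<d-1$.*

**Proposition 4.** *Let $\nu_f(h)$ be the limit of $N(h)/n$ given by Proposition 2. If $D_u(f,g)=0$, then $\nu_f=\nu_g$ almost everywhere on $(u,\infty)$. Moreover, the following are equivalent: $\nu_f=\nu_g$ almost everywhere on $(0,\infty)$; $\int f^p=\int g^p$ for all $p>0$; $f$ and $g$ are equimeasurable.*

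### 4.3 M3: A lower bound for the noise

A cluster with many more than $\log n/\log\log n$ points contains too much detail to be approximately repeated in an independent sample. This gives the matching lower bound.

**Proposition 5.** *For all intensities $f$ and $g$, w.h.p. $e_n(u)\ge cr_n$ for every $u\in[0,1/4]$.*

*Proof of Theorem 1.* Proposition 3 gives part 1 and shows that $D^\mu$ vanishes on equimeasurable pairs. Conversely, if $D^\mu(f,g)=0$, then $D_u(f,g)=0$ for $u=0$ or for arbitrarily small $u$, and Proposition 4 gives part 2. Part 3 follows from part 1, Proposition 5 and (1). ∎

---

**APPENDIX**

## A Edit distance and contractions

Trees are finite, rooted and unlabelled, with positive edge lengths. We view a tree as the union of its edges. We write $|T|$ for its total length and $T_x$ for the subtree below a point $x$, rooted at $x$.

The edits of [2] are as follows. *Shrinking* changes the length of an edge and costs the absolute change. *Deleting* an edge collapses it to a point and costs its length, as does the inverse *insertion*. *Ghosting* removes a non-root vertex of order two and is free, as is the inverse *splitting*. The pseudometric $d_E$ is the infimum of the costs of edit paths.

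We use one structural result [2, Section 4.2]: every edit path can be replaced, at no greater cost, by one that performs deletions, ghostings, shrinkings, splittings and insertions, in this order. Call $U$ a *contraction* of $T$ if it is obtained by collapsing finitely many segments. Keeping the shorter of the two lengths of each shrunk edge gives
$$d_E(T,S)=\min\{|T|+|S|-2|U|:\ U\text{ is a contraction of both }T\text{ and }S\}.\tag{2}$$
If all edge lengths of $T$ and $S$ are multiples of $\eta$, this construction lets us remove a multiple of $\eta$ from each edge.

We root dendrograms at their last merge and take a completely pruned tree to be a point. Other conventions, such as prolonging both roots to a common height, change $d_P^\mu(T_n^f,T_n^g)$ by $O(1)$ and do not affect our results.

Let $\ell_k(T)$ be the greatest length of a union of at most $k$ paths from the root. Passing to a contraction $U$ lowers $\ell_k$ by an amount between $0$ and $|T|-|U|$. Hence
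$$|\ell_k(T)-\ell_k(S)|\le d_E(T,S).\tag{3}$$
For a dendrogram, or the subtree below one of its points, $\ell_k$ is the integral over $h$ of the minimum of $k$ and the number of points at height $h$. Thus $\ell_1$ is the height of the root, and $\ell_{i+1}-\ell_i$ is the $i$-th largest merge height, or zero if there are fewer than $i$ merges.

**Lemma 1.** *Outside a subset of $T$ of length at most $d_E(T,S)$, each point $x$ can be given a partner $\phi(x)\in S$ so that $\phi$ preserves ancestry and*
$$\sum_i d_E(T_{x_i},S_{\phi(x_i)})\le d_E(T,S)$$
*whenever none of the points $x_i$ is an ancestor of another.*

*Proof.* Take an optimal $U$ in (2). Pair $x\in T$ with $\phi(x)\in S$ if they are the unique preimages of the same point of $U$. This leaves out only the collapsed segments of $T$ and finitely many further points.

A contraction maps the path from the root to a point onto the path from the root to its image. Therefore $\phi$ and its inverse preserve ancestry. It follows that the subtrees $T_{x_i}$ are disjoint, and so are the subtrees $S_{\phi(x_i)}$. Corresponding subtrees contract onto the same subtree of $U$. Summing the collapsed lengths gives the inequality. ∎

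## B Dendrograms construction

For finite nonempty $A,B\subset\mathbb R^d$, let $\Delta(A,B)$ be the mean of $|x-y|$ over $A\times B$. Average linkage starts from singletons and repeatedly merges the two clusters with the least value of $\Delta$. That value is the *height* of the merge, and the union of the two clusters is its *support*.

A set has *no ties* if distinct unordered pairs of disjoint nonempty subsets have distinct values of $\Delta$. Our samples almost surely have no ties. Indeed, the difference of two such values is a nonzero real-analytic function on the connected space of configurations of distinct points.

Since $\Delta(A\cup B,B')$ is a convex combination of $\Delta(A,B')$ and $\Delta(B,B')$, merges occur in order of increasing height. The partition $\Pi_h$ results from all merges of height at most $h$, and its distinct clusters satisfy $\Delta(A,B)>h$. The merges inside a cluster are those obtained by running the algorithm on that cluster alone.

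**Lemma 2.** *Let $X$ be a finite set with no ties, let $h>0$, and let $A\in\Pi_h(X)$.*

1. *At least half of the ordered pairs of $A$ are at distance at most $2h$. At least half of its points are within $2h$ of its centroid.*
2. *$\operatorname{diam}A\le2h\log|A|$.*
3. *A ball of radius $h$ contains the centroids of at most $C_d$ clusters of $\Pi_h(X)$.*

*Proof.* Grouping pairs of points by the merge that joins them gives $\Delta(A,A)\le h$. By Jensen's inequality, the mean distance to the centroid is also at most $h$. Markov's inequality gives part 1.

When a subcluster $A'$ merges with $B$, its centroid moves by at most
$$\frac{|B|}{|A'|+|B|}\,h\le h\log\frac{|A'|+|B|}{|A'|}.$$
Summing from a singleton up to $A$ gives part 2.

For part 3, let $N^*$ be the largest such count for $X$, over all heights and balls. After scaling and translating, it is attained at $h=1$ by the unit ball. On each of these $N^*$ clusters the mean of $|x|$ is at most $2$. Set $\eta=17^{-d}/16$.

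Suppose one of them has $\Delta(A,A)>1-\eta$. Let $p_i$ be the proportions of its subclusters in $\Pi_{1/2}$. Grouping pairs as before gives $\Delta(A,A)\le1-\frac12\sum p_i^2$, so $\sum p_i^2<2\eta$. The subclusters whose centroids have norm at most $4$ carry at least half of the mass. By Cauchy–Schwarz, there are at least $1/(8\eta)$ of them.

The ball of radius $4$ is covered by $17^d$ balls of radius $1/2$, so it contains at most $17^dN^*$ centroids of $\Pi_{1/2}$. Hence at most $8\eta17^dN^*=N^*/2$ of our clusters have $\Delta(A,A)>1-\eta$.

Any two of the remaining clusters have energy distance [16]
$$2\Delta(A,B)-\Delta(A,A)-\Delta(B,B)>2\eta.$$
In terms of their empirical probability measures $P$ and $P'$, the left side equals $\iint\chi\,d(P-P')\,d(P-P')$, where $\chi(x,y)=|x|+|y|-|x-y|$. The probability measures with $\int|x|\,dP\le2$ form a weakly compact metrizable set. Since $\chi^2\le4|x||y|$, the kernel is uniformly integrable under products of such measures.

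The energy distance is therefore uniformly continuous on pairs from this set, and it vanishes on the diagonal. By compactness, a family whose pairwise values exceed $2\eta$ has size bounded in terms of $d$. This bounds $N^*/2$. ∎

Our rescaled sample has diameter $O(n^{1/d})$, and $N(h)=1$ above its diameter. Part 3 therefore gives
$$N(h)\le Cn\max(1,h)^{-d}\quad\text{whenever }N(h)>1.\tag{4}$$
Below its root, $P_uT$ has $N(\max(h,u))$ points at height $h$. With $\bar u=\max(1,u)$, integration gives
$$e_n(u)\le\frac{|P_uT|+|P_uS|}{n}\le C\bar u^{1-d}.\tag{5}$$

*Proof of Corollary 2.* The intensities $f$ and $2f$ are not equimeasurable, so Theorem 1 gives the first statement. In the original scale, (5) reads
$$d_E(P_\varepsilon T_n^f,P_\varepsilon T_n^g)\le C\min(n^{1-1/d},\varepsilon^{1-d}).$$
Integrating against $\mu$ gives the rest. ∎

## C Locality Propositions

Consider one of our samples, or a Poisson process of bounded rate on a region of volume $n^{O(1)}$. The expected number of subsets with $\lfloor b\rfloor+1$ points and diameter at most $2L^2$ is at most
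$$n^{O(1)}\frac{(C\sqrt{\log n})^{\lfloor b\rfloor}}{\lfloor b\rfloor!},$$
which is negligible. Such a process is thus sparse outside an event of negligible probability.

Subsets of sparse sets are sparse. For fixed $j\ge1$ and large $n$, Lemma 2 gives two facts about every sparse set.

- **(S1)** A cluster at height $h\ge1$ has at most $Ch^db$ points. In particular, clusters at height $t_j$ have diameter $O(t_j\log\log n)$, which is at most $t_{j+1}$.
- **(S2)** A ball of radius $t_{j+1}$ contains at most $b$ clusters of $\Pi_{t_{j-1}}$. For $j=1$ this is the definition of sparse. For $j\ge2$ their number is at most $CL^{2d}\le b$.

### C.1 Proof of Proposition 1

For $j=0$, take $R_0=1$ and let $G_0$ contain all configurations. Assume the result for $j-1$, and put $r=R_{j-1}+t_{j+1}+1$.

*Candidate heights.* For a configuration $\omega$ and $y\in2r\mathbb Z^d$, let $\omega_y=\omega\cap Q(y,2r)$. If $\omega_y$ is sparse, let $H(y)$ be the set of values $\Delta(A,B)$, where $A$ and $B$ are disjoint unions of clusters of $\Pi_{t_{j-1}}(\omega_y)$ and $\operatorname{diam}(A\cup B)\le t_{j+1}$. Otherwise let $H(y)$ be empty. Choosing a point of $A$ and applying (S2) gives
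$$|H(y)|\le M:=Cr^db\,3^b=n^{o(1)}.$$

Set $K=\lceil e^27^dM+\log^2n\rceil$ and $R_j=6rK=n^{o(1)}$. A *descent* consists of:

- sites $y_1=0,y_2,\dots,y_K\in2r\mathbb Z^d$ whose successive sup-distances are at most $6r$ and whose mutual sup-distances exceed $4r$;
- heights $h_1>\dots>h_K$ with $h_i\in H(y_i)$.

The cubes $Q(y_i,2r)$ are then disjoint and contained in $Q(0,R_j)$.

Let $G_j$ consist of the configurations that have no descent and whose restriction to every cube $Q(y',R_{j-1})\subset Q(0,R_j)$ with $y'\in\mathbb Z^d$ lies, after translation by $-y'$, in $G_{j-1}$.

*Part 1.* There are at most $7^{dK}$ sequences of sites. For each, the sets $H(y_i)$ of a Poisson process are independent and identically distributed. Their common mean measure has mass at most $M$. By symmetry, the expected number of strictly decreasing selections is at most $M^K/K!$. A descent therefore has probability at most
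$$\frac{(7^dM)^K}{K!}\le e^{-K},$$
which is negligible. The other condition fails with negligible probability, by induction and a union bound.

*Part 2.* Let $X_1$ and $X_2$ be sparse sets whose common intersection $\omega$ with $Q(0,R_j)$ lies in $G_j$. Call a merge *discrepant* if it has height at most $t_j$ and occurs for exactly one of the two sets. By (S1), its support has diameter at most $t_{j+1}$. We make two observations.

First, if a discrepant merge $\{A,B\}$ of height $h$ is supported in $Q(0,R_j)$, then its support meets that of a lower discrepant merge. Otherwise, the points of $A\cup B$ take part in the same merges below $h$ in both sets. Then $A$ and $B$ are clusters of both sets just below $h$. As there are no ties, they merge in both, a contradiction.

Second, suppose that the support of a discrepant merge meets $Q(y,r)$, where $y\in2r\mathbb Z^d$ and $Q(y,2r)\subset Q(0,R_j)$. Then its height belongs to $H(y)$. Indeed, every point of the support lies in some $Q(y',1)$ with $y'\in\mathbb Z^d$ and $Q(y',R_{j-1})\subset Q(y,2r)$. By induction, this point has the same cluster at height $t_{j-1}$ in $X_1$, $X_2$ and $\omega_y$. A merge inside a common cluster is not discrepant. So the merge lies above $t_{j-1}$, and its two parts are unions of clusters of $\Pi_{t_{j-1}}(\omega_y)$.

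Now suppose that $x\in\omega\cap Q(0,1)$ has different clusters at height $t_j$ in the two sets. Then $x$ belongs to a discrepant merge. The first observation gives a sequence of discrepant merges of decreasing height, with consecutive supports intersecting, whose last support leaves $Q(0,R_j)$.

Mark $x$ in the first support. In each later support, mark a point shared with the preceding one. Assign to each merge the site $y\in2r\mathbb Z^d$ whose cell $y+[-r,r)^d$ contains its marked point. Consecutive sites are at sup-distance at most $2r$, and the last has norm greater than $R_j-2r$.

Start from $y_1=0$. Given $y_i$, find the last merge whose site is within $4r$ of $y_i$, and let $y_{i+1}$ be the site of the next merge. A next merge exists for $i<K$, since $\|y_i\|_\infty+4r\le R_j-8r$. By the second observation, the selected merges form a descent. This contradicts $\omega\in G_j$. ∎

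### C.2 Proof of Proposition 2

Choose an integer $j\ge4da$, so that $t\le t_j$, and let $R=R_j$. For a configuration $\omega$, let $A_x$ be the cluster of $x$ in $\Pi_t(\omega)$, and define
$$\zeta(\omega,z)=\sum_{x\in\omega\cap(z+[0,1)^d)}\frac{F(A_x)}{|A_x|}.$$
The sum to be estimated is $Z=\int\zeta(X,z)\,dz$. The quantity $\zeta$ is at most the number of points in a unit cube. That number has bounded second moment and is at most $b$ for sparse sets. Hence events of negligible probability contribute negligibly to the expectations below.

Let $\psi_s(\lambda)$ be the mean of $\zeta(\cdot,0)$ for a Poisson process of rate $\lambda$ on $Q(0,s)$. Then $0\le\psi_s(\lambda)\le\lambda$. Proposition 1 gives $|\psi_s-\psi_{s'}|\le1/n$ for $s,s'\in[R,2n]$, uniformly in $F$, $t\le t_j$ and $\lambda\le\lambda_{\max}$. The same holds with $n$ replaced by $2n,4n,\dots$. Thus $\psi=\lim_{s\to\infty}\psi_s$ exists, and $|\psi_R-\psi|\le2/n$ on $[0,\lambda_{\max}]$. We take $\lambda_{\max}=\sup f$.

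Let $v(z)$ be the total variation distance between $X\cap Q(z,R)$ and a Poisson process of rate $f(n^{-1/d}z)$ on that cube. Poisson approximation of the binomial, followed by the usual coupling of two Poisson processes, gives
$$v(z)\le\frac{CR^{2d}}n+\int_{Q(0,R)}\big|f(n^{-1/d}(z+y))-f(n^{-1/d}z)\big|\,dy.$$
Only $z$ in a set of volume $O(n)$ matter. By Definition 2, the integral of $v$ over this set is at most $n^{1-\gamma/d+o(1)}$.

Put $Z^R=\int\zeta(X\cap Q(z,R),z)\,dz$. By Proposition 1, the integrands of $Z$ and $Z^R$ differ in $L^1$ by at most $bv(z)$ plus a negligible term. The mean of the latter integrand differs from $\psi_R(f(n^{-1/d}z))$ by at most the same amount. Therefore
$$\mathbb E|Z-Z^R|+\Big|\mathbb EZ^R-n\int\psi(f)\Big|\le n^{1-\gamma/d+o(1)}.$$

Finally, resampling one point changes $Z^R$ by at most the number of sample points within sup-distance $R+1$ of its old or new position. The Efron–Stein inequality gives $\operatorname{Var}Z^R\le CnR^{2d}=n^{1+o(1)}$. Since $\theta<\gamma/d\le1/2$, the result follows. ∎

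## D Proof about the convergence of the distance

We prove Proposition 3. Fix $\theta$ for which Proposition 2 applies to both intensities. Given $u\ge0$ and an integer $k\ge2$, put
$$t=\bar uk^{1/d},\qquad\eta=\bar u/k.$$
We only use values of $t$ bounded by a power of $\log n$. We work on the event that both samples are sparse, so both roots lie above $t$ by (S1). Constants do not depend on $u$ or $k$.

*Small subtrees.* Let $\mathcal T$ be the set of trees whose root has one child, with at most $k$ leaves, depth at most $t$, and edge lengths that are multiples of $\eta$. Each has length at most $kt$. Each can be drawn as a binary tree with at most $2k$ edges, allowing zero lengths. Hence
$$|\mathcal T|\le4^k(k^2+1)^{2k}\le k^{7k}.$$
A *bouquet* is a collection of members of $\mathcal T$ joined at their roots.

In $P_uT$, collapse everything above height $t$ and every edge with more than $k$ leaves below it. Then round the remaining edge lengths down to multiples of $\eta$. At any height, at most $N(u)/k$ edges have more than $k$ leaves below them. By (4), the total cost is at most
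$$Cnt^{1-d}+\frac{tN(u)}k+2\eta N(u)\le Cn\bar u^{1-d}k^{1/d-1}.\tag{6}$$

The result is a bouquet. Let $Z\in\mathbb N^{\mathcal T}$ count its members, and define $Z'$ from $S$ in the same way. The number of copies of $\tau$ contributed by a cluster $A\in\Pi_t(X)$ depends only on $A$ and is a score. Let $\psi_\tau$ be the corresponding function from Proposition 2, and put $z_\tau(f)=\int\psi_\tau(f)$. Equimeasurable intensities have the same vector $z(f)$.

*The linear program.* A *pattern* is a member of $\mathcal T$ together with a multiple of $\eta$ to be removed from each edge. There are at most $k^{12k}$ patterns. Each takes one tree as input, has as its cost the length removed, and outputs a bouquet with at most $k$ members.

For a vector $a\ge0$ indexed by patterns, let $\mathsf Ia$ and $\mathsf Oa$ be the total input and output vectors, and let $\operatorname{cost}(a)$ be the total cost. Define
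$$\Phi_k(z,z')=\min_{a,a'\ge0}\Big\{\operatorname{cost}(a+a')+kt\big(\|\mathsf Ia-z\|_1+\|\mathsf Ia'-z'\|_1+\|\mathsf Oa-\mathsf Oa'\|_1\big)\Big\}.$$
This function is convex, positively homogeneous and $kt$-Lipschitz in the $\ell^1$ norm. It vanishes when $z=z'\ge0$.

For integer $z,z'$, the minimum over integer $a,a'$ equals the edit distance between the two bouquets. It is at least that distance, because inserting or deleting a member of $\mathcal T$ costs at most $kt$. It is at most that distance by (2) and the remark following it. Rounding a real minimizer down raises the objective by at most $2k^{12k}\,kt(1+k)\le tk^{14k}$.

Combining these facts with (6), we obtain
$$|e_n(u)-\Phi_k(z(f),z(g))|\le C\bar u^{1-d}k^{1/d-1}+\mathrm{err},\tag{7}$$
where
$$\mathrm{err}=\frac{tk^{14k}}n+kt\big(\|Z/n-z(f)\|_1+\|Z'/n-z(g)\|_1\big).$$
Proposition 2 gives $\mathbb E\,\mathrm{err}\le3tk^{14k}n^{-\theta}$.

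*The limit.* Fix $u$, apply (7) to two fixed values of $k$, and let $n\to\infty$. This shows that $\Phi_k(z(f),z(g))$ is Cauchy in $k$. Its limit $D_u(f,g)$ satisfies
$$|D_u(f,g)-\Phi_k(z(f),z(g))|\le C\bar u^{1-d}k^{1/d-1}.\tag{8}$$
Hence $e_n(u)\to D_u(f,g)$ in probability, and the limit vanishes for equimeasurable intensities. By (5), $D_u=\lim\mathbb Ee_n(u)$ is measurable in $u$ and at most $C\bar u^{1-d}$. So $D^\mu$ is finite. Symmetry and the triangle inequality pass to the limit, the latter by using three independent samples.

*The rate.* Take $k=\lfloor\theta\log n/(28\log\log n)\rfloor$. Then $k^{14k}\le n^{\theta/2}$ and $k^{1/d-1}\le Cr_n$. For $u\le u_n:=(\log n)^{1/(d-1-\alpha)}$, (7) and (8) give
$$|e_n(u)-D_u|\le C\bar u^{1-d}r_n+\mathrm{err},\qquad\mathbb E\,\mathrm{err}\le n^{-\theta/2+o(1)},$$
uniformly in $u$. Markov's inequality settles the case $\alpha=0$.

For $\alpha>0$, integrate this bound in (1) and then apply Markov's inequality. The function $\bar u^{1-d}u^{\alpha-1}$ is integrable because $\alpha<d-1$. Replacing $\kappa(un^{-1/d})$ by $\kappa_0$ on $[0,u_n]$ costs $O(u_nn^{-1/d})$. By (5), the range $u>u_n$ contributes $O(u_n^{\alpha+1-d})=O(1/\log n)$ to both $\widehat D_n$ and $D^\mu$. All these errors are $O(r_n)$. ∎

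## E Proof about the characterization of the limit

*Proof of Proposition 4.* Let $f_\lambda$ equal $\lambda$ on $[0,\lambda^{-1/d}]^d$ and zero elsewhere, and set $\rho=\nu_{f_1}$. A sample from $f_\lambda$ is a dilated sample from $f_1$, so $\nu_{f_\lambda}(h)=\rho(\lambda^{1/d}h)$. Proposition 2 with $F=1$ identifies this quantity with $\psi(\lambda)/\lambda$. Consequently,
$$\nu_f(h)=\int f(x)\,\rho\big(f(x)^{1/d}h\big)\,dx.$$

By (4), $\rho(h)\le C\max(1,h)^{-d}$. Also $\rho>0$ on $(0,1]$, because a positive expected fraction of points have no neighbor within distance $1$. For $0<\sigma<d$, Fubini's theorem gives
$$\int_0^\infty\nu_f(h)h^{\sigma-1}\,dh=\Big(\int_0^\infty\rho(h)h^{\sigma-1}\,dh\Big)\int f^{1-\sigma/d},\tag{9}$$
and the factor in parentheses is finite and positive.

Thus $\nu_f$ determines $\int f^p$ for $0<p<1$. These numbers form the two-sided Laplace transform, on an open interval, of the image of $f\,dx$ under $\log f$. They determine that measure, and hence the equimeasurability class of $f$. Conversely, this class determines $\nu_f$ and every $\int f^p$. This proves the equivalences.

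For $v>0$, the description of $\ell_k$ in Appendix A, (4) and dominated convergence give
$$\frac1n\,\ell_{\lceil vn\rceil}(P_uT)\longrightarrow\int_0^\infty\min\{v,\nu_f(\max(h,u))\}\,dh\quad\text{in }L^1.$$
If $D_u(f,g)=0$, then (3) shows that the right side is the same for $f$ and $g$. Its right derivative in $v$ is the length of $\{h:\nu_f(\max(h,u))>v\}$. These lengths determine a nonincreasing function almost everywhere. Hence $\nu_f=\nu_g$ almost everywhere on $(u,\infty)$. ∎

*Proof of Corollary 1.* Let $\beta_d=\int_0^\infty\rho$. By (4) and (9), $|T|/n\to\beta_d\mathbb E\xi_f$ in $L^1$. The lower bound follows from $\big||T|-|S|\big|\le d_E(T,S)$.

Dilating a tree costs the difference of the total lengths. Since $D_0(f_{\lambda'},f_{\lambda'})=0$, the triangle inequality for $d_E$ gives
$$D_0(f_\lambda,f_{\lambda'})\le\beta_d\,|\lambda^{-1/d}-\lambda'^{-1/d}|.$$
Now couple $\xi_f$ and $\xi_g$ optimally, and put $\lambda=\xi_f^{-d}$ and $\lambda'=\xi_g^{-d}$. In the notation of Appendix D with $u=0$, we have $z(f)=\mathbb Ez(f_\lambda)$ and $z(g)=\mathbb Ez(f_{\lambda'})$. By convexity,
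$$\Phi_k(z(f),z(g))\le\mathbb E\,\Phi_k(z(f_\lambda),z(f_{\lambda'})).$$
Collapsing both bouquets completely bounds the integrand by $\beta_d(\xi_f+\xi_g)$, which is integrable. Letting $k\to\infty$ gives the upper bound. ∎

## F Proof about the lower bound for the noise

We prove Proposition 5. Put
$$q=4d+16,\qquad\delta=(\log n)^{-1/4},\qquad J=\lceil3\log n/\log\log n\rceil.$$

*Step 1: many small clusters carry $q$ distances.* Call two points of $X$ a *twin pair* if their distance lies in $[1/2,1]$ and no other point is within distance $1$ of either. They merge with each other, at a height equal to their distance, and this merge survives pruning at any $u\le1/4$.

The expected number of pairs at distance in $[1/2,1]$ is asymptotic to a positive multiple of $n\int f^2$. Since $f$ is bounded, each such pair is a twin pair with probability bounded below. Moving one point changes the number of twin pairs by $O(1)$. By the Efron–Stein inequality, there are w.h.p. at least $c_1n$ twin pairs.

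For any given $h=h(n)\in[1,\log n]$, the number of ordered pairs within distance $2h$ has mean $O(nh^d)$. By the same inequality, its variance is $O(nh^{2d})$. Lemma 2 then gives, w.h.p.,
$$\sum_{A\in\Pi_h(X)}|A|^2\le C_1nh^d.\tag{10}$$
The left side is nondecreasing in $h$.

Using (4), choose a constant $s\ge1$ such that $N(s)\le c_1n/(4q)$. Choose an integer $m\ge4C_1(2s)^d/c_1$, and put $c_2=c_1/(2m)$. Finally, let $t=(C_2J)^{1/d}$, with the constant $C_2$ so large that
$$N(t)\le\frac{c_2n}{4J}.\tag{11}$$
We assume from now on that both samples are sparse, that $X$ has at least $c_1n$ twin pairs, and that (10) holds at $2s$ and $2t$.

Call a cluster a *block* if it has at most $m$ points and contains at least $q$ twin pairs. Take any height $h\in[s,2s]$. At most $c_1n/4$ twin pairs lie in clusters of $\Pi_h(X)$ with fewer than $q$ such pairs. By (10), at most $c_1n/4$ lie in clusters with more than $m$ points. Hence $\Pi_h(X)$ contains at least $c_2n$ blocks.

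*Step 2: no cluster of $Y$ imitates $J$ nearby blocks.* For a cluster $B'$ of $Y$, let $V(B')$ be the set of numbers in $[1/2,1]$ that are within $2\delta$ of one of its $m$ largest merge heights. This set has length at most $4m\delta$.

Let $B$ be a cluster of $Y$ formed at height at most $3t$. A *match for $B$* consists of $q$ disjoint pairs of points of $X$ such that:

- their union has diameter at most $4s\log m$;
- the $q$ distances all lie in $V(B')$, for one subcluster $B'\subseteq B$.

We claim that w.h.p. no ball of radius $\log n$ contains $J$ disjoint matches for the same $B$.

Condition on $Y$. There are $O(n)$ choices of $B$. By (S1), each has at most $Ct^db\le\log^2n$ subclusters. It suffices to consider $O(n)$ balls of radius $2\log n$ with lattice centers.

For fixed $B'$ and a fixed ball, the admissible $2q$-tuples have volume at most $C(\log n)^d\delta^q$. Indeed, the first point ranges over the ball, the first point of every other pair ranges over a set of bounded volume, and the second point of each pair ranges over a set of volume $O(\delta)$.

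The expected number of ordered $i$-tuples of distinct sample points in a given set is at most $(\sup f)^i$ times its volume. By independence of the samples, the claim fails with probability at most
$$Cn^2\big(C(\log n)^{d+2}\delta^q\big)^J\le Cn^2(\log n)^{-J}\le C/n.$$
We assume the claim as well. None of our assumptions depends on $u$.

*Step 3: a cheap edit would produce $J$ matches.* Suppose that for some $u\le1/4$,
$$E:=d_E(P_uT,P_uS)\le c_3nt^{1-d},$$
where $c_3$ is a small constant to be fixed. Apply Lemma 1 to the pruned trees. By averaging, there are $h_1\in[s,2s]$ and $h_2\in[t,2t]$, neither a merge height, at which at most $E/s$ and $E/t$ points, respectively, have no partner. We identify the points at these heights with clusters.

Call a cluster at height $h_2$ *good* if it has a partner and the two subtrees are at edit distance at most $t$. By Lemma 1, at most $2E/t$ clusters are not good. By Cauchy–Schwarz and (10), they contain at most
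$$\sqrt{(2E/t)\,C_1n(2t)^d}\le\sqrt{2^{d+1}C_1c_3}\;n$$
points. Fix $c_3$ so that this is at most $c_2n/4$.

Call a block at height $h_1$ *good* if it has a partner and the two subtrees are at edit distance at most $\delta$. At most $E/s+E/\delta$ blocks are not good. This number is $o(n)$, because $\delta t^{d-1}\ge c\,\delta\sqrt J\to\infty$.

At least $c_2n/2$ good blocks therefore lie in good clusters. By (11), some good cluster $A$ contains $J$ of them. By (3), the partner of $A$ has height at most $h_2+t\le3t$. It corresponds to a cluster $B$ of $Y$, and the partners of the $J$ blocks correspond to subclusters of $B$.

Consider one of these blocks, with partner $B'$. The distance within each of its twin pairs is its $i$-th largest merge height, for some $i<m$. By (3), this differs by at most $2\delta$ from the $i$-th largest merge height of the pruned subtree of $B'$. The latter is therefore positive, so it is also the $i$-th largest merge height of $B'$ before pruning. Thus every twin distance in the block lies in $V(B')$. By Lemma 2, the block has diameter at most $4s\log m$, so it contains a match for $B$.

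Finally, (S1) and Lemma 2 give $\operatorname{diam}A\le\log n$. We have found $J$ disjoint matches for $B$ in a ball of radius $\log n$, contradicting Step 2. Hence $e_n(u)>c_3t^{1-d}\ge cr_n$ for every $u\le1/4$. ∎
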